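# How Many Shifts of a Convex Value Function Does Least Squares Monte Carlo Need?

Claude

*Autonomous unpublished manuscript*

For convex control problems with linear state dynamics, Carmona and Hinz proposed to regress on $m$ shifted copies of the current value function, with non-negative coefficients. We study how fast the approximation error of this dictionary decays. The noise is $k$-dimensional with finite moments of all orders, and errors are measured in mean square under a state distribution with a suitably bounded density. For $k\ge4$ we show that $m$ independent draws of the noise, once reweighted, reproduce the transition operator with expected error $O(m^{-1/2-3/(2k)})$, simultaneously for all convex 1-Lipschitz functions. Designed shifts attain this order for every $k$, and no $m$-point law does better when the noise has a density. For Gaussian noise with $k\le3$, independent draws give $m^{-1+o(1)}$. For stable dynamics, the upper bounds carry over to value iteration with coefficients summing to one and fresh regression samples, up to an explicit sampling error.

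**Index Terms**

Convex stochastic control, Least squares Monte Carlo, Positive quadrature, Metric entropy

## I. INTRODUCTION

Each step of dynamic programming requires a conditional expectation, as a function of the current state. Least squares Monte Carlo methods [14], [22] estimate it by regression on a dictionary of features, and their accuracy is limited by what this dictionary can represent.

For convex value functions and dynamics $Z_{t+1}=MZ_t+W_{t+1}$, Carmona and Hinz [5] build the dictionary from the function $\varphi$ whose expectation is wanted. Their features are $\varphi(Mz+w_1),\dots,\varphi(Mz+w_m)$, where the *intercepts* $w_j$ are meant to be typical values of the noise. The coefficients are non-negative, so the fit is convex. The motivation in [5] is that integrals are limits of sums. We ask how many intercepts are needed, and whether fitting the coefficients gains anything over plain averaging.

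Later work on convex switching systems discretizes the noise by sampling or partitioning [9], [23]. For noise of dimension $k$, equally weighted sampling has error of order $m^{-1/2}$. Quantization gives $m^{-1/k}$ for Lipschitz integrands and $m^{-2/k}$ for integrands with Lipschitz gradient [19]. For a single integral over a cube, no deterministic rule improves on $m^{-2/k}$ over the class of bounded convex functions [10].

Regression, however, only asks for accuracy on average over the state. We show that the exponent then becomes
$$\beta=\frac12+\frac3{2k},$$
and that one rule attains it for all convex Lipschitz functions at once. For $k\ge4$ the intercepts need no design: independent draws from any noise law with finite moments attain this order, with non-negative weights and no logarithmic loss. The uniformity in $\varphi$ matters, because the iterates of the algorithm themselves depend on the intercepts.

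The exponent is familiar from other problems. It is Bakhvalov's exponent for randomized integration of functions with $3/2$ derivatives in $L^2$ (see [18]). It also governs the approximation of zonoids and of shallow ReLU networks [3], [16], [20], [21], where the summands are selected for one given target. Thus the existence of good intercepts for a single $\varphi$ is to be expected. Our contribution concerns independent intercepts, uniformity in $\varphi$, and matching lower bounds.

The closest results on independent nodes use signed weights and particular sampling laws. Bach [2] samples from an optimized density and loses logarithmic factors. Liu, Mao and Xu [13] obtain $(m/\log m)^{-\beta}$ for uniformly sampled ReLU features. Krieg and Sonnleitner [11] show that uniform points on a convex domain are optimal for Sobolev classes, but smoothness $3/2$ alone only yields $m^{-3/(2k)}$. Positive weights are obtained in [8] by selecting nodes from a larger sample. The idea that a few random translations can average all functions in $L^2$ goes back at least to [1].

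Section II sets up the model and the error criterion. Sections III and IV treat random and designed intercepts. Section V gives the lower bounds, and Section VI returns to value iteration.

## II. CONVEX CONTROL WITH LINEAR STATE DYNAMICS

We use the partially deterministic systems of [5]. The sets $P$ of positions and $A$ of actions are finite, and action $a$ moves position $p$ to $\alpha(p,a)$. The environment follows $Z_{t+1}=MZ_t+W_{t+1}$ in $\mathbb R^d$. The $W_t$ are independent copies of a vector $W$ with law $P_W$. They take values in a $k$-dimensional subspace, which we identify with $\mathbb R^k$. **Throughout, $W$ has finite moments of all orders.**

The rewards $R(p,\cdot,a)$ are convex and $L$-Lipschitz, and $\gamma\in(0,1)$. The optimality equation is
$$V^*(p,z)=\max_{a\in A}\big(R(p,z,a)+\gamma[\tau V^*(\alpha(p,a),\cdot)](z)\big),\qquad [\tau\varphi](z)=\mathbb E\,\varphi(Mz+W). \tag{1}$$
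For $\nu=\sum_j\lambda_j\delta_{w_j}$ we write $[\tau_\nu\varphi](z)=\sum_j\lambda_j\varphi(Mz+w_j)$.

Let $Q=[0,1]^k$. For a finitely supported probability measure $\nu$ on $\mathbb R^k$, define
$$\mathcal E(\nu)=\sup_\varphi\Big\|\int\varphi(\cdot+w)\,(\nu-P_W)(dw)\Big\|_{L^2(Q)},$$
where $\varphi$ runs over the convex 1-Lipschitz functions on $\mathbb R^k$. Any translate of $Q$ gives the same value. For given intercepts, put
$$\mathcal E_m=\min\Big\{\mathcal E\Big(\sum_{j=1}^m\lambda_j\delta_{w_j}\Big):\ \lambda_j\ge0,\ \sum_j\lambda_j=1\Big\}.$$

To relate this to a state distribution $\mu$, let $Z\sim\mu$ and write $MZ=(Y,Y')\in\mathbb R^k\times\mathbb R^{d-k}$. We use the following condition.

**(D)** $Y$ has a conditional density $\rho(\cdot\mid Y')$, and $K^2:=\mathbb E\sum_{y\in\mathbb Z^k}\sup_{y+Q}\rho(\cdot\mid Y')$ is finite.

This holds if $MZ$ is a non-degenerate Gaussian vector, or has a bounded density with compact support. Conditioning on $Y'$ and summing over the cubes gives
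$$\|\tau_\nu\varphi-\tau\varphi\|_{L^2(\mu)}\le K\operatorname{Lip}(\varphi)\,\mathcal E(\nu) \tag{2}$$
for every convex Lipschitz $\varphi$ on $\mathbb R^d$. In particular, the distance from $\tau\varphi$ to the cone spanned by the dictionary is at most $K\operatorname{Lip}(\varphi)\mathcal E_m$.

Below, $c$ and $C$ are positive constants which may depend on $k$ and $P_W$, but not on $m$. We write $B_r$ for the centered closed ball of radius $r$ in $\mathbb R^k$, and set $s=(k+3)/2=k\beta$.

## III. RANDOM INTERCEPTS

**Theorem 1.** *Let $w_1,\dots,w_m$ be independent with law $P_W$.*

*(a) If $k\ge4$, then $\mathbb E\,\mathcal E_m\le Cm^{-\beta}$.*

*(b) If $k\le3$, then $\mathbb E\,\mathcal E_m\le C_\theta m^{-\theta}$ for every $\theta\in(0,1)$. If $W$ is bounded, this improves to $Cm^{-1}\log(em)$ for $k=3$ and to $Cm^{-1}$ for $k\le2$.*

We argue by duality. Let $\mathcal X$ be the convex hull of the functions
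$$X(w)=\int_Qu(x)\,[\varphi(x+w)-\varphi(x)]\,dx, \tag{3}$$
where $\|u\|_{L^2(Q)}\le1$ and $\varphi$ is convex and 1-Lipschitz. Each $X\in\mathcal X$ is 1-Lipschitz with $X(0)=0$, and
$$\mathcal E(\nu)=\sup_{X\in\mathcal X}\int X\,d(\nu-P_W). \tag{4}$$

Two lemmas bound the size of $\mathcal X$. Put $\Gamma_0=\{0\}$ and $\Gamma_l=\{\xi\in\mathbb Z^k:2^{l-1}\le|\xi|_\infty<2^l\}$ for $l\ge1$. Let $\mathcal F$ be the convex set of real functions $\sum_\xi b_\xi e^{\mathrm i\xi\cdot w}$ with
$$\sum_{\xi\in\Gamma_l}|b_\xi|\le2^{-3l/2}\qquad\text{for all }l\ge0.$$

**Lemma 1.** *Let $\kappa=1+k/2$. There is $C\ge1$ such that, for all $X\in\mathcal X$ and $r\ge1$, the function $X(r\,\cdot)$ agrees on $B_1$ with an element of $Cr^\kappa\mathcal F$.*

*Proof:* By convexity of $\mathcal F$ we may assume that $X$ has the form (3), with $\varphi(0)=0$. Then $r^{-\kappa}X(r\,\cdot)$ has the same form, with $\varphi(r\,\cdot)/r$ and $r^{k/2}u(r\,\cdot)1_{Q/r}$ in place of $\varphi$ and $u$. So we may take $r=1$.

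For $0<t\le1$ and a coordinate vector $e_i$, let
$$D\varphi(x)=\varphi(x+te_i)+\varphi(x-te_i)-2\varphi(x).$$
Then $0\le D\varphi\le2t$. The integral of $D\varphi$ along a line parallel to $e_i$ is $t^2$ times the total increase of the slope of $\varphi$ on that line, hence at most $2t^2$. Thus $\int|D\varphi|^2\le Ct^3$ over any fixed cube.

Let $\chi$ be smooth, equal to one on $[-2,2]^k$ and supported in $[-3,3]^k$. Then $D(\chi\varphi)=\chi D\varphi+O(t^2)$. By Parseval's identity, the Fourier coefficients $c_\xi$ of the $2\pi$-periodic extension $f$ of $\chi\varphi$ satisfy
$$\sum_\xi|c_\xi|^2\sin^4(t\xi_i/2)\le Ct^3.$$
Taking $t=2^{-l}$ and summing over $i$ gives $\sum_{\Gamma_l}|c_\xi|^2\le C2^{-3l}$ for $l\ge1$. Also $|c_0|\le C$.

On $B_1$, $X$ differs by a bounded constant from $\int_Qu(x)f(x+\cdot)\,dx$. The Fourier coefficients of this function are $c_\xi\int_Qu(x)e^{\mathrm i\xi\cdot x}dx$. The second factors have $\ell^2$ norm at most $(2\pi)^{k/2}$, so the Cauchy–Schwarz inequality on each $\Gamma_l$ gives the claim. □

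The next estimate is of a classical type (compare [4], [6]). We prove it by Maurey's sampling method, since the absence of logarithms is essential.

**Lemma 2.** *For $0<\varepsilon\le1$, the set $\mathcal F$ has an $\varepsilon$-net in the uniform norm with at most $\exp(C\varepsilon^{-1/\beta})$ elements.*

*Proof:* Let $H$ be the convex hull of at most $N$ vectors in $[-1,1]^N$, and let $1\le n\le N$. We claim that
$$H\text{ is covered by }e^{Cn\log(eN/n)}\text{ cubes of half-side }t=\sqrt{2\log(eN/n)/n}. \tag{5}$$
Given $x\in H$, let $y$ be the average of $n$ independent random generators with mean $x$. Hoeffding's inequality gives
$$\mathbb E\sum_{i=1}^N\lfloor|x_i-y_i|/t\rfloor\le2N\sum_{j\ge1}\Big(\frac n{eN}\Big)^{j^2}\le2n.$$
Hence $|x-y-tv|_\infty\le t$ for some such average $y$ and some $v\in\mathbb Z^N$ with $|v|_1\le2n$. There are at most $\binom{N+n}{n}4^n\binom{N+2n}{2n}$ pairs $(y,v)$, which proves (5).

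Let $\mathcal F_l$ consist of the elements of $\mathcal F$ with spectrum in $\Gamma_l$. By Bernstein's inequality, the uniform norm of a polynomial with this spectrum is at most twice its maximum modulus on the regular grid of $N_l=(8k2^l)^k$ points. Moreover, $2^{3l/2-1/2}\mathcal F_l$ lies in the convex hull of the at most $N_l$ functions $\pm\cos(\xi\cdot w)$, $\pm\sin(\xi\cdot w)$ with $\xi\in\Gamma_l$. So (5) applies to each block. Fix an integer $J\ge0$.

- For $l\le J$, take $n=N_l$ and bisect all edges of each cube $(k+2)(J-l)$ times. This covers $\mathcal F_l$ by $\exp(C(1+J-l)2^{lk})$ sets of diameter at most $C2^{-sl-(k+2)(J-l)}\le C2^{-sJ}2^{-(J-l)}$.
- For $l=J+i$ with $1\le i\le Jk$, take $n=2^{Jk-i}$. This covers $\mathcal F_l$ by $\exp(Ci2^{Jk-i})$ sets of diameter at most $C2^{-sJ}\sqrt i\,2^{-i}$.
- The remaining blocks have total norm at most $C2^{-3(J+Jk)/2}\le C2^{-sJ}$.

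Summing over the blocks, we cover $\mathcal F$ by $\exp(C2^{Jk})$ sets of diameter at most $C2^{-sJ}$. The lemma follows since $k/s=1/\beta$. □

We can now prove the theorem. A function $X$ which separates the sample from $P_W$ has sublevel sets that the sample misses. We bound their mass at every depth by the union bound for $\varepsilon$-nets [7].

*Proof of Theorem 1:* The simplex is compact and $\mathcal X$ is convex, so (4) and the minimax theorem give
$$\mathcal E_m=\sup_{X\in\mathcal X}\Big(\min_jX(w_j)-\int X\,dP_W\Big).$$
Choose $r_0\ge1$ with $P_W(B_{r_0})\ge1/2$. Put
$$r_i=2^ir_0,\qquad D_0=B_{r_0},\qquad D_i=B_{r_i}\setminus B_{r_{i-1}}\ \ (i\ge1),\qquad q_i=P_W(D_i). \tag{6}$$
Fix $X\in\mathcal X$ and let $a=\min\{r_0,\min_jX(w_j)\}$. Since $|X(w)|\le|w|$, we have $a-X\le2r_i$ on $D_i$. With $T_i=\{r_i,r_i/2,r_i/4,\dots\}$, it follows that
$$\min_jX(w_j)-\int X\,dP_W\le\big(\min_j|w_j|-r_0\big)_++\sum_{i\ge0}\sum_{t\in T_i}t\,P_W\big(D_i\cap\{X<a-t\}\big). \tag{7}$$

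For $t\in T_i$, let $\mathcal S_{i,t}$ be the family of sets $D_i\cap\{G<b\}$, where $G$ runs over a fixed $t/4$-net of $\mathcal X$ on $B_{r_i}$ and $b\in(t/4)\mathbb Z\cap[-2r_i,2r_i]$. By Lemmas 1 and 2 we can arrange that
$$1+\log|\mathcal S_{i,t}|\le C(r_i^\kappa/t)^{1/\beta}.$$
Let $Y_{i,t}$ be the largest $P_W$-mass of a member of $\mathcal S_{i,t}$ containing no $w_j$, or zero if there is none. Then $\mathbb P(Y_{i,t}>y)\le|\mathcal S_{i,t}|e^{-my}$, so
$$\mathbb EY_{i,t}\le\min\{q_i,\ Cm^{-1}(r_i^\kappa/t)^{1/\beta}\}.$$

Suppose that $D_i\cap\{X<a-t\}$ is not empty. Then $|a|\le r_i$. Choose $G$ within $t/4$ of $X$, and an admissible $b\in[a-3t/4,\,a-t/4]$. Inside $D_i$,
$$\{X<a-t\}\subset\{G<b\}\subset\{X<a\},$$
and the last set contains no $w_j$. So the probability in (7) is at most $Y_{i,t}$, whatever $X$ is. The first term on the right of (7) has expectation $\int_{r_0}^\infty\mathbb P(|W|>r)^m\,dr\le2^{1-m}\mathbb E|W|$. Therefore
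$$\mathbb E\,\mathcal E_m\le2^{1-m}\mathbb E|W|+C\sum_{i\ge0}\sum_{t\in T_i}t\min\{q_i,\ m^{-1}(r_i^\kappa/t)^{1/\beta}\}. \tag{8}$$

Let $0<\theta<1$ with $\theta\le\beta$. Since $r_i^\kappa/t\ge1$, we may replace $1/\beta$ by $1/\theta$ in (8). For $q_i>0$, the terms then decay geometrically on both sides of $t=r_i^\kappa(mq_i)^{-\theta}$. The double sum is thus at most
$$C_\theta m^{-\theta}\sum_ir_i^\kappa q_i^{1-\theta},$$
and this series converges because $W$ has all moments. For $k\ge4$ we have $\beta<1$ and take $\theta=\beta$. For $k\le3$ every $\theta<1$ is allowed.

If $W$ is bounded, choose $r_0$ with $q_0=1$. For $k\le2$ we have $\beta>1$, and the double sum is at most $Cm^{-1}\sum_{t\in T_0}t^{1-1/\beta}\le C/m$. For $k=3$ it is at most $\sum_{t\in T_0}\min\{t,C/m\}\le Cm^{-1}\log(em)$. □

**Remark.** The weights depend on $P_W$. The theorem concerns the size of the dictionary, and does not say that an unknown law can be learned from $m$ observations at this rate.

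## IV. DESIGNED INTERCEPTS

In low dimension, the order $m^{-\beta}$ is recovered by selecting the intercepts.

**Theorem 2.** *For all $k\ge1$ and $m\ge1$ there is a probability measure $\nu$ with at most $m$ atoms such that $\mathcal E(\nu)\le Cm^{-\beta}$.*

We apply the thinning scheme of [16], [20] to Fourier coefficients, using the partial coloring theorem of Lovett and Meka [15]:

*If $v_1,v_2,\dots\in\mathbb R^N$ and $c_1,c_2,\dots\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le N/16$, then some $x\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|x\cdot v_i|\le c_i|v_i|$ for all $i$.*

The statement in [15] has finitely many vectors and coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

*Proof:* We first show that each probability measure $\pi$ on $B_1$ admits a probability measure $\pi_n$ on $B_1$, with at most $n$ atoms, such that
$$\sup_{F\in\mathcal F}\Big|\int F\,d(\pi_n-\pi)\Big|\le Cn^{-\beta}. \tag{9}$$
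Since $\mathcal F$ is bounded and uniformly Lipschitz, we may assume that $n$ is large and that $\pi$ has finitely many atoms, say $N>n$.

The $N'=\lceil N/2\rceil$ lightest atoms $w_j$ have weights $\lambda_j\le2/N$. For each $\xi\in\mathbb Z^k$ consider the two vectors $(\lambda_j\cos(\xi\cdot w_j))_j$ and $(\lambda_j\sin(\xi\cdot w_j))_j$ in $\mathbb R^{N'}$. Their norms are at most $2/\sqrt N$. Let $J$ be the largest integer with $2^{(J+1)k}\le N'/64$. Assign the threshold $0$ if $\xi\in\Gamma_0\cup\dots\cup\Gamma_J$, and the threshold $4\sqrt{(k+1)i}$ if $\xi\in\Gamma_{J+i}$ with $i\ge1$. The hypothesis of the partial coloring theorem holds, because
$$\frac{N'}{32}\Big(1+\sum_{i\ge1}2^{ik}e^{-(k+1)i}\Big)\le\frac{N'}{16}.$$

Replacing the resulting $x$ by $-x$ if necessary, we may assume that at least $N'/4$ coordinates equal $-1$. Change $\lambda_j$ to $(1+x_j)\lambda_j$. The constraint for $\xi=0$ preserves the total mass, and at most $7N/8$ atoms remain. The integral of any $F\in\mathcal F$ changes by at most
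$$C\sum_{i\ge1}2^{-3(J+i)/2}\sqrt{i/N}\le CN^{-\beta}.$$
Repeat this step until at most $n$ atoms remain. The errors are dominated by a geometric series, which proves (9).

Now use the shells (6), and put $m_i=\lfloor2^{-i-2}m\rfloor$. If $m_i\ge1$ and $q_i>0$, apply (9) with $n=m_i$ to the law of $W/r_i$ given $W\in D_i$, and scale back. Move the mass of all other shells to the origin. This uses at most $m$ atoms. By Lemma 1 in the first case, and by $|X(w)|\le|w|$ in the second, shell $i$ contributes at most $Cq_ir_i^\kappa(2^i/m)^\beta$ to (4). These contributions sum to at most $Cm^{-\beta}$. □

## V. LOWER BOUNDS

**Theorem 3.** *Suppose that $P_W$ has a non-zero absolutely continuous part on $\mathbb R^k$.*

*(a) Every probability measure $\nu$ with at most $m$ atoms has $\mathcal E(\nu)\ge cm^{-\beta}$.*

*(b) If moreover $|W|\le r$, there is a single convex Lipschitz function $\varphi$ such that, for all $m$, all $w_j\in\mathbb R^k$ and all $\lambda_j\ge0$,*
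$$\Big\|\mathbb E\,\varphi(\cdot+W)-\sum_{j=1}^m\lambda_j\varphi(\cdot+w_j)\Big\|_{L^2(B_{8r})}\ge cm^{-\beta}.$$

*(c) If $P_W$ is standard Gaussian and the intercepts are independent with law $P_W$, then $\mathbb E\,\mathcal E_m\ge cm^{-1}(\log(em))^{-3/4}$.*

In the setting of (b), even intercepts tailored to $\varphi$ cannot improve the order. The proof combines the bump functions of quadrature theory [18] with Bessel function estimates, as in the study of discrepancy for discs [17].

*Proof:* Let $\nu$ be a non-negative measure with at most $m$ atoms, and put $\sigma=P_W-\nu$. There is a bounded set $S$ of positive volume on which $P_W$ dominates a positive multiple of Lebesgue measure. Take a ball containing the 1-neighborhood of $S$, and remove the balls of radius $h=c_1m^{-1/k}$ around the atoms. Let $U$ be the indicator of the remaining set, convolved with a non-negative mollifier of radius $h$.

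Then $U\ge0$ is supported in a fixed ball and vanishes at the atoms. For small $c_1$, it equals one on at least half of $S$. Its derivatives of order $j$ are $O(h^{-j})$. Consequently, in the Sobolev space $H^s$,
$$\int U\,d\sigma\ge c,\qquad\|U\|_{H^s}\le Ch^{-s}\le Cm^\beta. \tag{10}$$

Next let $g(x)=(1-|x|^2)_+$, $\ell=k/2+1$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Up to a common constant factor,
$$\hat g(\xi)=|\xi|^{-\ell}J_\ell(|\xi|),\qquad|\nabla\hat g(\xi)|=|\xi|^{-\ell}|J_{\ell+1}(|\xi|)|.$$
These two Bessel functions have no common positive zero, and $J_\ell(t)^2+J_{\ell+1}(t)^2\sim2/(\pi t)$ as $t\to\infty$. Since also $\hat g(0)>0$,
$$c\langle\xi\rangle^{-2s}\le G(\xi):=\hat g(\xi)^2+|\nabla\hat g(\xi)|^2\le C\langle\xi\rangle^{-2s}. \tag{11}$$
As $g$ has compact support, each derivative of $\hat g$ is the convolution of $\hat g$ with a Schwartz function. It is therefore $O(\langle\xi\rangle^{-s})$.

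*(a)* Put $g_0=g$ and $g_i=x_ig$ for $1\le i\le k$, so that $\sum_i|\hat g_i|^2=G$. Both $g$ and $(2+x_i)g$ have the form $\max(0,f)$ with $f$ smooth and compactly supported. They become convex when a large multiple of $\langle x\rangle$ is added. Hence each $g_i$ is a difference of convex Lipschitz functions, and
$$\Big\|\int g_i(\cdot+w)\,\sigma(dw)\Big\|_{L^2(y+Q)}\le C\mathcal E(\nu)\qquad\text{for all }y.$$

Define $u_i$ by $\hat u_i=\overline{\hat g_i}\,\hat U/G$. Then $U=\sum_ig_i*u_i$. By (11), the multiplier $\overline{\hat g_i}/G$ and each of its derivatives are $O(\langle\xi\rangle^s)$. Since $U$ is supported in a fixed ball, Plancherel's theorem gives $\|\langle x\rangle^ku_i\|_2\le C\|U\|_{H^s}$. By the Cauchy–Schwarz inequality, $\sum_{y\in\mathbb Z^k}\|u_i\|_{L^2(y+Q)}\le Cm^\beta$. We conclude that
$$c\le\int U\,d\sigma=\sum_i\int u_i(-x)\int g_i(x+w)\,\sigma(dw)\,dx\le Cm^\beta\mathcal E(\nu).$$

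*(b)* By scaling, take $r=1/2$. Let $\varphi(x)=(|x|^2-1)_+$ for $|x|\le6$, and $\varphi(x)=12|x|-37$ otherwise. Denote the error in $L^2(B_4)$ by $\varepsilon$.

For $x\in B_{1/2}$ we have $\mathbb E\varphi(x+W)=0$, while $\varphi(x+w)\ge|w|/4$ if $|w|>2$. Thus $\sum_{|w_j|>2}\lambda_j|w_j|\le C\varepsilon$. Deleting these atoms changes the error by at most $C\varepsilon$, so we may assume that $\sigma$ is supported in $B_2$.

On $B_4$, the error is now the sum of $\int g(\cdot+w)\,\sigma(dw)$ and a polynomial of degree at most two. The first term vanishes outside $B_3$. Hence the polynomial has norm at most $C\varepsilon$ on $B_4\setminus B_3$, and therefore on $B_4$. It follows that $\|\hat g\hat\sigma\|_2\le C\varepsilon$.

Let $I=\|\langle\xi\rangle^{-s}\hat\sigma\|_2$, which is finite since $2s>k$. Multiplication by a smooth compactly supported function is bounded on $H^{-s}$, so $\|\langle\xi\rangle^{-s}\nabla\hat\sigma\|_2\le CI$. By (11) and integration by parts,
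$$cI^2\le\int G|\hat\sigma|^2=\int\hat g\,\Big[(\hat g-\Delta\hat g)|\hat\sigma|^2-\nabla\hat g\cdot\nabla|\hat\sigma|^2\Big]\le C\|\hat g\hat\sigma\|_2\,I.$$
Thus $I\le C\varepsilon$. Finally, (10) gives $c\le Cm^\beta I$.

*(c)* By (a) we may assume that $m$ is large. Define $a$ by $\mathbb P(W^{(1)}>a)=1/m$, so that $1\le a\le\sqrt{2\log m}$. Let $\varphi(x)=(x_1-1-a)_+$. With probability $(1-1/m)^m\ge1/4$, all the functions $\varphi(\cdot+w_j)$ vanish on $Q$. On the other hand, for $x_1\ge1-1/a$,
$$\mathbb E\varphi(x+W)\ge a^{-1}\,\mathbb P(W^{(1)}>a+2/a)\ge\frac c{am}.$$
On this event, $\mathcal E_m\ge ca^{-3/2}/m$. □

**Example.** For standard Gaussian noise, the possible choices compare as follows.

| Intercepts | Weights | Error $\mathcal E$ (expected, if random) |
|---|---|---|
| independent | equal | at least $cm^{-1/2}$ |
| product grid, $m^{1/k}$ values per axis | best | at least $cm^{-2/k}$ |
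| independent, $k\le3$ | best | $m^{-1+o(1)}$ |
| independent, $k\ge4$ | best | exact order $m^{-\beta}$ |
| best, any $k$ | best | exact order $m^{-\beta}$ |

The first row follows from $\varphi(x)=x_1$. For the second, take $\varphi(x)=(x_1)_+$. Every fit is then piecewise affine in $x_1$ with at most $m^{1/k}$ knots, whereas the second derivative of the target has a positive lower bound on $[0,1]$. The other rows follow from Theorems 1–3.

## VI. VALUE ITERATION WITH THE ADAPTIVE DICTIONARY

We now assume that $M$ has spectral radius less than one, and that the invariant law $\mu$ of $(Z_t)$ satisfies (D). The autoregressive storage model of [5] meets both conditions, with $d=2$ and $k=1$. Put
$$\Lambda=\frac{L\,\sup_{t\ge0}\|M^t\|}{1-\gamma},\qquad\|V\|_\mu=\big\|\max_p|V(p,\cdot)|\big\|_{L^2(\mu)}.$$

Fix the intercepts once and start from $V^{(0)}=0$. At step $t$, draw $n$ new independent pairs $(z',z'')$ with $z'\sim\mu$ and $z''=Mz'+W$. For each $\varphi=V^{(t)}(p,\cdot)$, let $\breve\tau\varphi=\sum_j\lambda_j\varphi(M\cdot+w_j)$, where $\lambda$ is a measurably chosen minimizer of
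$$\sum_{(z',z'')}\Big|\varphi(z'')-\sum_{j=1}^m\lambda_j\varphi(Mz'+w_j)\Big|^2\qquad\text{subject to }\lambda_j\ge0,\ \sum_j\lambda_j=1.$$
Define $V^{(t+1)}$ by the right-hand side of (1), with $\breve\tau V^{(t)}$ in place of $\tau V^*$. This differs from the scheme of [5] in two ways. The normalization $\sum_j\lambda_j=1$ replaces the cap on the fitted values, and an independent sample is drawn at each step.

**Theorem 4.** *Under the assumptions of this section, the following hold.*

*(a) If $V_\nu$ is the value function obtained by replacing $P_W$ with a finitely supported law $\nu$ on $\mathbb R^k$, then*
$$\|V_\nu-V^*\|_\mu\le\frac{\gamma|P|\Lambda K}{1-\gamma}\,\mathcal E(\nu).$$

*(b) For given intercepts, let $b=\max_j|w_j|+(\mathbb E|W|^2)^{1/2}$. With an absolute constant $C_0$, and for all $t$,*
$$\mathbb E\|V^{(t)}-V^*\|_\mu\le\gamma^t\|V^*\|_\mu+\frac{\gamma|P|\Lambda}{1-\gamma}\Big(K\mathcal E_m+C_0\,b\sqrt{m/n}\Big).$$

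*Proof:* The map $M$ is non-expansive for the norm $\sup_{t\ge0}|M^tz|$, and the rewards are $L$-Lipschitz for this norm. By induction, all iterates are convex and $L/(1-\gamma)$-Lipschitz for it, hence $\Lambda$-Lipschitz for the Euclidean norm. The same holds for $V^*$ and $V_\nu$, which are limits of exact value iterations.

We first estimate one regression by a standard localization argument, conditionally on $\varphi$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\mathbb E_n$ for the sample mean. Let $H$ be the convex hull of the dictionary and $f$ the projection of $\tau\varphi$ on $H$. By (2), $\|f-\tau\varphi\|\le K\Lambda\mathcal E_m$.

The residual $\zeta=\varphi(z'')-f(z')$ satisfies $\mathbb E[\zeta^2\mid z']\le\Lambda^2b^2$. Every $h\in H-f$ satisfies $|h|\le2\Lambda b$ and $\mathbb E[\zeta h]\le0$. Define
$$S=\sup_{h\in\operatorname{span}H,\ \|h\|\le1}(\mathbb E_n-\mathbb E)[\zeta h],\qquad T_r=\sup_{h\in H-f,\ \|h\|\le r}\big|(\mathbb E_n-\mathbb E)[h^2]\big|.$$
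Expansion in an orthonormal basis of the span gives $\mathbb ES^2\le\Lambda^2b^2m/n$. Symmetrization, the contraction inequality [12, Theorem 4.12] and the same expansion give $\mathbb ET_r^2\le C\Lambda^2b^2r^2m/n$. Here and in the rest of the proof, $C$ is absolute.

Let $h=\breve\tau\varphi-f$. The first-order condition for the least squares problem gives $\mathbb E_n[h^2]\le\mathbb E_n[\zeta h]\le S\|h\|$. If $\|h\|\ge r$, then $rh/\|h\|$ belongs to $H-f$, and so $r^2\le rS+T_r$. Chebyshev's inequality yields
$$\mathbb P(\|h\|\ge r)\le\frac{C\Lambda^2b^2m}{nr^2}.$$
Integrating the minimum of this bound and one over $r$, we obtain
$$\mathbb E\|\breve\tau\varphi-\tau\varphi\|\le\Lambda\big(K\mathcal E_m+C_0b\sqrt{m/n}\big). \tag{12}$$

Now let $e_t=\max_p|V^{(t)}(p,\cdot)-V^*(p,\cdot)|$. Pointwise,
$$e_{t+1}\le\gamma\,\tau e_t+\gamma\sum_p\big|(\breve\tau-\tau)V^{(t)}(p,\cdot)\big|.$$
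Since $\mu$ is invariant, $\tau$ is non-expansive on $L^2(\mu)$. Taking norms and using (12) proves (b).

For (a), the same pointwise inequality holds with $\tau_\nu$ in place of $\breve\tau$, and with $V_\nu$ in place of both $V^{(t)}$ and $V^{(t+1)}$. It remains to apply (2). □

**Remark.** The laws $\nu$ given by Theorems 1 and 2 depend neither on the rewards, nor on $\alpha$, nor on $\gamma$. By (a), one set of weighted scenarios serves every convex switching problem of this section driven by the given environment.

## VII. CONCLUSION

Fitting the coefficients of shifted value functions improves the order of approximation over plain averaging. For noise with a density and finite moments, the best mean-square order that an $m$-point law achieves on all convex Lipschitz functions is $m^{-1/2-3/(2k)}$. Independent draws attain it when $k\ge4$. For Gaussian noise with $k\le2$ they do not, and designed intercepts are strictly better. For $k=3$ our bounds identify the exponent, but leave a logarithmic gap for bounded noise. The dependence of the constants on $k$ also remains to be determined.

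## REFERENCES

[1] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5:271–284, 1994.

[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.*, 18(21):1–38, 2017.

[3] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162:73–141, 1989.

[4] B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 35(3):79–118, 1985.

[5] R. Carmona and J. Hinz. Least squares Monte Carlo approach to convex control problems. Preprint.

[6] R. A. DeVore and V. N. Temlyakov. Nonlinear approximation by trigonometric sums. *J. Fourier Anal. Appl.*, 2:29–48, 1995.

[7] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[8] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *Advances in Neural Information Processing Systems*, 35, 2022.

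[9] J. Hinz and N. Yap. Algorithms for optimal control of stochastic switching systems. *Theory Probab. Appl.*, 60(4):580–603, 2016.

[10] C. Katscher, E. Novak, and K. Petras. Quadrature formulas for multivariate convex functions. *J. Complexity*, 12:5–16, 1996.

[11] D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 44:1346–1371, 2024.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] X. Liu, T. Mao, and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

[14] F. Longstaff and E. Schwartz. Valuing American options by simulation: a simple least-squares approach. *Review of Financial Studies*, 14:113–147, 2001.

[15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44(5):1573–1582, 2015.

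[16] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 177:55–73, 1996.

[17] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

[18] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer, 1988.

[19] G. Pagès and J. Printems. Optimal quadratic quantization for numerics: the Gaussian case. *Monte Carlo Methods Appl.*, 9:135–165, 2003.

[20] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

[21] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 24:481–537, 2024.

[22] J. N. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. *IEEE Transactions on Neural Networks*, 12(4):694–703, 2001.

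[23] J. Yee. Convex function approximations for Markov decision processes. arXiv:1712.00970, 2017.
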